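## GENERIC DUALITY AND ERROR BOUNDS IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study the minimisation of $p$ ratios, with positive convex numerators and positive concave denominators, over a compact convex set interior to their domain. Neither smoothness nor strict convexity is assumed. For almost every affine perturbation of the numerators and denominators, every feasible point with duality gap at most $\varepsilon$ lies within $O(\varepsilon^{1/(p+1)}\log^2(1/\varepsilon))$ of a properly efficient solution. When the denominators coincide, it is enough to perturb the numerators. The exponent does not depend on the number of variables, and it is best possible for each $p\ge2$. For the same perturbations the properly efficient solutions are dense among the weakly efficient ones, the efficient set is Hölder stable, and the primal–dual solutions form a topological simplex.

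### 1 INTRODUCTION AND PRELIMINARIES

Let $X\subset\mathbb R^n$ be non-empty, compact and convex. For $i=1,\dots,p$ let $f_i$ be convex and $g_i$ concave, both finite on an open convex set containing $X$. Given affine functions $a_i,b_i$, put $F_i=f_i+a_i$ and $G_i=g_i+b_i$. We study the program

$$(FP):\qquad \text{Minimise}\quad \varphi(x)=\left(\frac{F_1(x)}{G_1(x)},\dots,\frac{F_p(x)}{G_p(x)}\right)\quad\text{subject to } x\in X,$$

under either of two models of perturbation.

(I) All the $a_i$ and $b_i$ vary.

(II) The $g_i$ are equal and positive on $X$, each $b_i$ is zero, and the $a_i$ vary.

Model (II) is the class of Weir [20], and it includes ordinary convex multiobjective programs. In either model $\Omega$ is the open set of perturbations for which all $F_i,G_i$ are positive on $X$. "Almost every" refers to Lebesgue measure on $\Omega$.

**Definition 1.** A point $x\in X$ is *efficient* if no $z\in X$ has $\varphi(z)\le\varphi(x)$ and $\varphi(z)\neq\varphi(x)$. It is *properly efficient* [10], with *trade-off bound* $K$, if for each $z\in X$ and each $i$ with $\varphi_i(z)<\varphi_i(x)$ there is a $j$ with $\varphi_i(x)-\varphi_i(z)\le K(\varphi_j(z)-\varphi_j(x))$. The *gap* of $x$ is

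$$\Gamma(x)=\max_{z\in X}\min_i\,(\varphi_i(x)-\varphi_i(z)),$$

and $x$ is *weakly efficient* if $\Gamma(x)=0$. The properly efficient, efficient and weakly efficient sets are written $\mathcal P\subset\mathcal E\subset\mathcal W$.

Let $\Delta$ be the unit simplex of $\mathbb R^p$. By the *differentiable case* we mean that $X=\{h\le0\}$, with $f_i$, $-g_i$ and the components of $h$ convex and differentiable on $\mathbb R^n$. In that case Egudo [6] gives the following dual.

**Schaible type dual.**

$$(FD):\qquad\text{Maximise}\quad(\lambda_1,\dots,\lambda_p),$$

subject to

$$\sum_i\tau_i\nabla(F_i-\lambda_iG_i)(u)+\nabla\mu^th(u)=0,\qquad F_i(u)=\lambda_iG_i(u)\quad(i=1,\dots,p),$$

$$\mu^th(u)\ge0,\qquad\mu\ge0,\qquad\lambda\ge0,\qquad\tau\in\Delta.$$

Weir [19] had required positive multipliers and worked with proper efficiency. Egudo allowed zero multipliers in order to reach efficient solutions. However, his weak duality theorems need positive multipliers or a strictness hypothesis. Without these, (FD) bounds only $\Gamma$, and a point with small or even zero gap may be far from $\mathcal E$. For example, if $\varphi(x)=(1,1+x)$ on $[0,1]$, then $\mathcal W=[0,1]$ and $\mathcal E=\{0\}$.

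In this paper we determine how well duality locates the efficient set of a typical program. We prove that, for almost every perturbation, there is a $K$ such that

$$\operatorname{dist}(x,\mathcal P)\le K\,\omega(\Gamma(x))\quad(x\in X),\qquad \omega(\varepsilon)=\varepsilon^{1/(p+1)}\log^2(2+1/\varepsilon),\tag{1}$$

where $\omega(0)=0$. We also show that the exponent cannot be increased.

For $p=1$, generic quadratic growth follows from Alexandrov's theorem; see [4]. Applied to a scalarisation, that argument says nothing about an exceptional set of weights, whereas (1) involves all weights at once. Error bounds with several objectives are known for special classes, such as linear programs [5] and strongly convex programs [18]. Convergence rates such as those of [13] concern objective values rather than solutions. The density theorem of Arrow, Barankin and Blackwell [1] compares $\mathcal P$ with $\mathcal E$, not with $\mathcal W$.

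The closest earlier results are the theorems of Ewald, Larman and Rogers [7] and Zalgaller [21], by which almost every shadow boundary of a convex body is sharp. For convex programs they give $\mathcal W=\mathcal E$ generically, without a rate. With distinct denominators that equality can fail on an open set of perturbations (Example 1). We know of no earlier bound of the form (1) for general convex data and $p\ge2$, even with constant denominators.

Fix a compact set $Q\subset\Omega$. Constants implied by $O$, $\lesssim$ and $\approx$ depend only on $X$, the $f_i$, the $g_i$ and $Q$. For perturbations in $Q$, the functions $F_i,G_i$ are $\approx1$ and $O(1)$-Lipschitz on $X$. The closed unit ball is $\mathbb B$.

For $\gamma\in\mathbb R^p_+$ put

$$B_\gamma(z,x)=\sum_i\gamma_i\big(G_i(x)F_i(z)-F_i(x)G_i(z)\big)=\sum_i\gamma_iG_i(x)G_i(z)\big(\varphi_i(z)-\varphi_i(x)\big).\tag{2}$$

This function is skew-symmetric, convex in $z$ and concave in $x$. Its summands go back to Bector's dual [3] and Fishburn's skew-symmetric utilities [9]. Weighted sums of such utilities are used to describe efficiency in [2]. We parametrise the weights in the manner of Minty [15].

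**Definition 2.** For $r\in\mathbb R^p$ let $\gamma(x,r)=(\varphi(x)-r)_+$, taken componentwise. A point $x\in X$ is an *$\varepsilon$-solution for $r$* if $B_{\gamma(x,r)}(\cdot,x)\ge-\varepsilon$ on $X$. It is *normalised* if $\gamma(x,r)\in\Delta$.

Two lemmas will be needed.

**LEMMA 1.** *(a) For every continuous $\gamma:X\to\mathbb R^p_+$ there is an $x\in X$ with $B_{\gamma(x)}(\cdot,x)\ge0$ on $X$.*

*(b) If $B_\gamma(\cdot,x)\ge0$ on $X$ and all $\gamma_i>0$, then $x$ is properly efficient with trade-off bound $O(\max\gamma_i/\min\gamma_i)$.*

*(c) Every $x\in X$ is a normalised $O(\Gamma(x))$-solution for some $r=O(1)$.*

PROOF: The function $-B_{\gamma(x)}(z,x)$ is continuous, concave in $z$, and zero when $z=x$. Hence (a) is Ky Fan's inequality [8]. Part (b) follows from the second expression in (2).

For (c), each $z\in X$ has $\max_i(F_i(z)-\varphi_i(x)G_i(z))\ge-O(\Gamma(x))$. By the minimax theorem, some convex combination of these $p$ convex functions, with coefficients $\tau_i$, has the same lower bound. Take $\gamma\in\Delta$ proportional to $(\tau_i/G_i(x))$, and let $r=\varphi(x)-\gamma$. ■

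The next lemma is a version for functions of the cap covering in [7]. As there, the proof uses Macbeath regions [14].

**LEMMA 2.** *For each $A\ge1$ there are $A'>0$ and $c\in(0,1)$, depending only on $A$ and $X$, with the following property. Let $\psi:X\to\mathbb R$ be continuous and convex, and let $0<\delta\le\rho\le1$. Then there are finitely many points $x_j\in X$, vectors $\xi_j$, sets $C_j\subset X$ and convex bodies $M_j=-M_j$ such that:*

*(a) $\delta\mathbb B\subset M_j\subset\rho\mathbb B$, $\sum_j\operatorname{vol}M_j\le A'$, and the Hausdorff distance between $C_j$ and $x_j+M_j$ is at most $2\delta$.*

*(b) The function $D_j(z)=\psi(z)-\psi(x_j)-\xi_j\cdot(z-x_j)$ is non-negative on $X$ and at most $\delta^2$ on $C_j$.*

*(c) Suppose that $u\pm\zeta\in X$, $|\zeta|\le\rho$, $|\xi|\le A$ and*

$$\begin{aligned}\psi(u+\zeta)+\psi(u-\zeta)-2\psi(u)&\le A\delta^2,\\ \psi(z)-\psi(u)-\xi\cdot(z-u)&\ge-A\delta(\delta+|z-u|)\qquad(z\in X).\end{aligned}\tag{3}$$

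*Then for some $j$ we have $|\xi-\xi_j|\le A'\delta$, and both $u$ and $u+c\zeta$ lie within $A'\delta$ of $C_j$.*

PROOF: Let $\Phi(v)=\min_{z\in X}(\psi(z)+\frac12|v-z|^2)$, with minimiser $P(v)$. Then $\Phi$ is convex, its gradient $v-P(v)$ is 1-Lipschitz, and this gradient is a subgradient of $\psi$ on $X$ at $P(v)$ [16, §31]. Put

$$M(v)=\{\zeta\in\rho\mathbb B:\ \Phi(v+\zeta)+\Phi(v-\zeta)-2\Phi(v)\le\delta^2\}.$$

This is a symmetric convex body containing $\delta\mathbb B$. On $v+M(v)$ the function $\Phi$ exceeds its tangent at $v$ by at most $\delta^2$.

If $v'\in v+\frac12M(v)$ and $\zeta\in\frac12M(v)$, the second difference of $\Phi$ at $v'$ with step $\zeta$ is therefore at most $2\delta^2$. Thus $\frac14M(v)\subset M(v')$. If $v'\in v+\frac18M(v)$, it follows that $v\in v'+\frac12M(v')$, and so

$$\tfrac14M(v)\subset M(v')\subset4M(v).\tag{4}$$

Choose a maximal disjoint family of sets $v_j+\frac1{40}M(v_j)$ with $v_j\in X+A\mathbb B$. Set

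$$M_j=M(v_j),\qquad x_j=P(v_j),\qquad\xi_j=\nabla\Phi(v_j),\qquad C_j=P(v_j+M_j).$$

Disjointness bounds the sum of the volumes. For $v\in v_j+M_j$, direct expansion gives

$$D_j(P(v))+\tfrac12|\nabla\Phi(v)-\xi_j|^2=\Phi(v)-\Phi(v_j)-\xi_j\cdot(v-v_j)\le\delta^2.\tag{5}$$

This proves (a) and (b).

For (c), put $v=u+\xi$. We have $\Phi(v+t\zeta)\le\psi(u+t\zeta)+\frac12|\xi|^2$ for $t=0,\pm1$. By (3),

$$\psi(z)+\tfrac12|v-z|^2\ge\psi(u)+\tfrac12|\xi|^2+\tfrac12|z-u|^2-A\delta(\delta+|z-u|).$$

Hence there is an $A''\ge1$, depending only on $A$, with $|\nabla\Phi(v)-\xi|=|P(v)-u|\le A''\delta$ and $\zeta\in A''M(v)$.

By maximality, $v+\frac1{40}M(v)$ meets some $v_j+\frac1{40}M_j$. Then (4) gives $M(v)\subset16M_j$ and $v\in v_j+\frac12M_j$. With $c=1/(32A'')$, both $v$ and $v+c\zeta$ lie in $v_j+M_j$. By (5), $\xi_j$ and the points $P(v)$, $P(v+c\zeta)$ have the required properties. ■

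### 2 A MEASURE ESTIMATE

In this section we show that two distant approximate solutions for the same $r$ are rare, even though $r$ may be chosen after the perturbation.

**THEOREM 1.** *In either model, let $Z(\delta,\rho)$ be the set of perturbations in $Q$ for which some $r$ has two $\delta^2$-solutions, one of them normalised, at distance at least $\rho$. For $0<\delta\le\frac12$ and $\rho>0$, the outer measure of $Z(\delta,\rho)$ is*

$$O\big(\delta^2\rho^{-(p+1)}\log^p(1/\delta)\big).$$

PROOF: The set $Z(\delta,\rho)$ lies in $Q$, decreases as $\rho$ increases, and is empty for $\rho>\operatorname{diam}X$. We may therefore assume that $\rho\le c_0$ and $\delta\le c_0\rho$, where $c_0$ is a small constant chosen after all the others.

We first treat model (I). Steps 1 to 4 show that each perturbation in $Z(\delta,\rho)$ satisfies one of finitely many systems of inequalities. Step 5 adds up the measures of their solution sets.

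*Step 1. A segment of approximate solutions.* Let $x,x'$ be the two solutions, with $\gamma=\gamma(x,r)\in\Delta$ and $\gamma'=\gamma(x',r)$. Write $\eta_i=\varphi_i(x')-\varphi_i(x)$. Then

$$-2\delta^2\le B_\gamma(x',x)+B_{\gamma'}(x,x')=-\sum_iG_i(x)G_i(x')(\gamma_i'-\gamma_i)\eta_i,\tag{6}$$

and $(\gamma_i'-\gamma_i)\eta_i\ge(\gamma_i'-\gamma_i)^2$. Thus $(\gamma_i'-\gamma_i)\eta_i\lesssim\delta^2$, and $|\gamma_i'-\gamma_i|\le A_0\delta$ for a constant $A_0\ge1$. Both terms in the middle of (6) lie in $[-\delta^2,\delta^2]$. By convexity, $B_\gamma(\cdot,x)$ and $B_{\gamma'}(\cdot,x')$ take values in that interval throughout $[x,x']$.

Let $S=\{i:\gamma_i>A_0\delta\}$, and fix $k\in S$ with $\gamma_k\ge1/p$. If $\gamma_i$ and $\gamma'_i$ are both positive, then $\eta_i=\gamma_i'-\gamma_i$. Otherwise $\gamma_i+\gamma'_i=|\gamma_i'-\gamma_i|$. Consequently

$$|\eta_i|\lesssim\delta\quad(i\in S),\qquad(\gamma_i+\gamma_i')|\eta_i|\lesssim\delta^2\quad(i\notin S).$$

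If a sum of convex functions is $O(\delta^2)$ on a segment, then each summand is within $O(\delta^2)$ of its affine interpolant, since the defects have the same sign. On $[x,x']$ we therefore have

$$\gamma_i|\varphi_i-\varphi_i(x)|\lesssim\gamma_i|\eta_i|+\delta^2,\qquad\gamma_i'|\varphi_i-\varphi_i(x')|\lesssim\gamma_i'|\eta_i|+\delta^2.$$

In particular, $\varphi_i$ varies by $O(\delta)$ on the segment when $i\in S$.

Let $B$ be the sum (2) restricted to $i\in S$. The preceding estimates show that $B(\cdot,x)-B_\gamma(\cdot,x)$ and $B(\cdot,x')-B_{\gamma'}(\cdot,x')$ are $O(\delta^2)$ on the segment. They are also $O(\delta)$-Lipschitz on $X$. Take a subsegment $I$ of length $\rho$. Concavity in the second argument gives

$$B(z,w)\ge-O\big(\delta(\delta+\operatorname{dist}(z,I))\big)\qquad(z\in X,\ w\in I).\tag{7}$$

By skew-symmetry, $B=O(\delta^2)$ on $I\times I$. The remark about convex summands now shows that $\gamma_if_i$ and $\gamma_ig_i$ are affine on $I$ up to $O(\delta^2)$ for $i\in S$. From now on indices run over $S$, and $q=|S|-1$.

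*Step 2. Rounding the multipliers.* For $w\in X$ put

$$\tau_i(w)=\frac{\gamma_iG_i(w)}{\gamma_kG_k(w)}.$$

These functions are $O(1)$-Lipschitz, with $\tau_i\approx\gamma_i$ and $\tau_k=1$. Parametrise $I$ affinely by $w_\theta$, $0\le\theta\le1$, and let $d^*=\tau(w_1)-\tau(w_0)$. Replacing each $\gamma_iG_i$ by its affine interpolant gives

$$\tau(w_{\theta'})-\tau(w_\theta)=\beta(\theta,\theta')(\theta'-\theta)\,d^*+O(\delta^2),\tag{8}$$

with a scalar $\beta(\theta,\theta')\approx1$.

Let $l$ maximise $|d_l^*|$, and let $A_1$ be a large constant, to be fixed in Step 4. There are two cases.

- In the *flat case*, $|d_l^*|\le A_1\delta$. Put $\kappa=\delta$ and let $u$ be the midpoint of $I$.
- In the *turning case*, $|d_l^*|>A_1\delta$. Choose $\kappa=2^m\delta$, with $m$ an integer, so that $\kappa\le|d_l^*|<2\kappa$. By (8) and continuity, the middle third of $I$ contains a point $u$ at which $\tau_l(u)$ is an integer multiple of $c_1\kappa$, where $c_1$ is a small constant.

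In both cases $\delta\le\kappa\lesssim\rho$. The constants in the turning case do not depend on $A_1$.

Put $\sigma_k=1$, and in the turning case put $\sigma_l=\tau_l(u)$. Obtain the other $\sigma_i$ from $\tau_i(u)$, and every $\lambda_i$ from $\varphi_i(u)$, by rounding up to a multiple of $\delta$. Then $\sigma_i\approx\gamma_i\ge\delta$ and $\lambda_i\approx1$. We call $(S,k,l,\kappa,\sigma,\lambda)$, together with the case, a *label*. The possible labels form a finite list independent of the perturbation.

*Step 3. Linearising on a cap.* For each label apply Lemma 2 to

$$\psi=\sum_i\sigma_i(f_i-\lambda_ig_i).$$

This function, and hence its covering, does not depend on the perturbation. Let

$$\zeta=\tfrac13(w_1-w_0),\qquad\xi=-\sum_i\sigma_i\nabla(a_i-\lambda_ib_i),\qquad H_i=F_i-\lambda_iG_i.$$

The function $B(\cdot,u)/(\gamma_kG_k(u))$ differs from $\sigma\cdot H$ by an $O(\delta)$-Lipschitz function. Thus Step 1 gives (3) with $A=O(1)$. We obtain an index $j$ and points $y,y'\in C_j$ with

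$$y=u+O(\delta),\qquad y'=u+c\zeta+O(\delta),\qquad\xi_j=\xi+O(\delta).$$

By the subdifferential sum rule, $\xi_j=\sum_i\sigma_i(\alpha_i-\lambda_i\beta_i)+\nu$. Here $\alpha_i$ is a subgradient of $f_i$, $\beta_i$ is a supergradient of $g_i$, and $\nu$ is normal to $X$, all at $x_j$. Fix one such decomposition for each label and each $j$. Define affine functions

$$\hat F_i(z)=f_i(x_j)+\alpha_i\cdot(z-x_j)+a_i(z),\qquad\hat G_i(z)=g_i(x_j)+\beta_i\cdot(z-x_j)+b_i(z),$$

$$\hat H_i=\hat F_i-\lambda_i\hat G_i,\qquad N=\sigma\cdot H-D_j.$$

On $X$, the function $D_j$ is the sum of the non-negative terms $\sigma_i(F_i-\hat F_i)$, $\sigma_i\lambda_i(\hat G_i-G_i)$ and $-\nu\cdot(z-x_j)$. Therefore

$$|F_i-\hat F_i|+|G_i-\hat G_i|\lesssim\delta^2/\sigma_i\lesssim\delta\qquad\text{on }C_j.\tag{9}$$

It follows that $H_i$ and $\hat H_i$ are $O(\delta)$ at $y$ and $y'$. Since $\nabla N=\xi_j-\xi$, we also have $\|N\|\lesssim\delta$ in any fixed norm on affine functions.

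We claim that

$$|B(z,y)|+|B(z,y')|\lesssim\delta(\delta+\operatorname{dist}(z,I))\qquad(z\in C_j).\tag{10}$$

Denote the right side by $m(z)$. For $z\in C_j$ and $w\in I$ we have $D_j(z)\le\delta^2$ and $D_j(w)\ge0$. Since $\sigma\cdot H=N+D_j$, this gives

$$B(z,u)\le B(w,u)+O(\delta^2+\delta|z-w|),$$

and so $B(z,u)\le O(m(z))$. The concave function $B(z,\cdot)$ is bounded below on $I$ by (7), and $u$ is in the middle third of $I$. Hence $|B(z,w)|\lesssim m(z)$ for all $w\in I$.

In particular, $B(y,w)=O(\delta^2)$ for $w\in I$. Thus $B(\cdot,y)-B(\cdot,u)$ is $O(\delta^2)$ on $I$. It is also $O(\delta)$-Lipschitz, because $|y-u|\lesssim\delta$. This proves (10) for $y$. For $y'$, compare with $u+c\zeta$ in the same way.

Put $d=\tau(y')-\tau(y)$. Then $d_k=0$ and $|d_i|\lesssim\sigma_i$. By (8), $d$ is within $O(\delta)$ of $d^*$ times a scalar $\approx1$. We use the identity

$$B(z,w)=\gamma_kG_k(w)\,\tau(w)\cdot H(z)-\gamma_kG_k(z)\,\tau(z)\cdot H(w).\tag{11}$$

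For $w=y,y'$ its last term is $O(\delta)$-Lipschitz in $z$. So (10) gives $|\tau(w)\cdot(H(z)-H(y))|\lesssim\delta(\delta+|z-y|)$ for both of these $w$. Subtracting, and using (9),

$$|d\cdot(\hat H(z)-\hat H(y))|\lesssim\delta(\delta+|z-y|)\qquad(z\in C_j).\tag{12}$$

For affine $L$ let $T(L)=tL(y')-L(y)$, where $t=G_k(y)/G_k(y')$. From (9),

$$T(\hat G_k)=O(\delta),\qquad T(\hat H_i)=O(\delta),\qquad d_i=\sigma_i\frac{T(\hat G_i)}{\hat G_i(y)}+O(\delta).\tag{13}$$

By (10), $B(y',y)=O(\delta^2)$. By (11), this says that

$$\tau(y)\cdot(tH(y')-H(y))=d\cdot H(y)+O(\delta^2).$$

Replacing $\tau(y)$ by $\sigma$ costs $O(\delta^2)$, because $H(y)$ and $H(y')$ are $O(\delta)$. We conclude that

$$T(N)=d\cdot\hat H(y)+O(\delta^2).\tag{14}$$

*Step 4. Rounding the chord.* For $e\in\mathbb R^n$ define

$$T_e(L)=e\cdot\nabla L-\frac{e\cdot\nabla\hat G_k}{\hat G_k(x_j)}\,L(x_j).$$

This functional depends on the perturbation only through $b_k$. By the first relation in (13), $\|T-T_e\|\lesssim\delta$ for

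$$e=t(y'-x_j)-(y-x_j)=c\zeta+O(\delta+\rho^2).$$

Thus $|e|\approx\rho$. Multiply $T$, $d$ and $e$ by $\rho/|e|$, which preserves (12)–(14). Now $|e|=\rho$, and $e\in A_2M_j$ for a constant $A_2$.

Replace $e$ by a nearest point of a fixed maximal $\delta$-separated subset of $\{e\in A_2M_j:|e|=\rho\}$. For the points of this subset, the open $\delta/4$-neighbourhoods of the segments $[e/2,e]$ are disjoint and lie in $(A_2+1)M_j$. Next put

$$s=\delta\rho/\kappa,\qquad V_j=M_j+s\mathbb B,$$

so that $\delta\lesssim s\le\rho$. Choose $z_0$ within $s$ of $y$ from a fixed maximal $s$-separated subset of $C_j$. Comparing volumes, the number of possible pairs $(e,z_0)$ is

$$O\!\left(\frac{\operatorname{vol}M_j}{\rho\,\delta^{n-1}}\cdot\frac{\operatorname{vol}V_j}{s^n}\right).\tag{15}$$

Let $\bar d_i=\sigma_iT_e(\hat G_i)/\hat G_i(z_0)$. This vector depends on the perturbation only through the $b_i$, and $\bar d_k=0$. By (13),

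$$\bar d=d+O(\delta+\kappa s)=d+O(\delta).$$

With $A_1$ large enough, we obtain

$$|\bar d|\lesssim\kappa,\quad\text{and}\quad|\bar d_l|\gtrsim\kappa\ \text{ in the turning case}.\tag{16}$$

Relations (12)–(14) and Lemma 2(a) give

$$|\hat H_i(z_0)|\lesssim s,\qquad|T_e(\hat H_i)|\lesssim\delta,\tag{17}$$

$$\|N\|\lesssim\delta,\qquad|T_e(N)|\lesssim\kappa\delta,\tag{18}$$

$$|T_e(N)-\bar d\cdot\hat H(z_0)|\lesssim\delta s,\qquad\Big|\sum_i\bar d_i\nabla\hat H_i\cdot v\Big|\lesssim\delta\rho\quad(v\in M_j).\tag{19}$$

Here we used that replacing $T$ by $T_e$ in (14) costs only $O(\delta\|N\|)=O(\delta^2)$.

*Step 5. Counting.* Fix a label and a triple $(j,e,z_0)$. For fixed $b_1,\dots,b_p$, the change of variables from $(a_i)_{i\in S}$ to $(N,(\hat H_i)_{i\ne k})$ is affine with determinant one. The variables with index outside $S$ contribute a bounded factor.

Describe an affine function $L$ by $L(z_0)$ and $\nabla L$. For fixed $b_k$ and $L(z_0)$, the coefficient of $\nabla L$ in $T_e(L)$ is $e+O(\rho^2)$. A bound $|T_e(L)|\le\vartheta$ therefore confines $\nabla L$ to a slab of width $O(\vartheta/\rho)$. Hence:

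- for $i\neq k$, (16) confines $b_i$ to a set of measure $O(\kappa/(\sigma_i\rho))$;
- (18) confines $N$ to a set of measure $O(\delta^{n+1}\kappa/\rho)$;
- for $i\ne k$, (17) confines $\hat H_i$ to a set of measure $O(s\delta/\rho)=O(\delta^2/\kappa)$.

In the turning case we improve the bound for $\hat H_l$, with all the other variables fixed. The first inequality in (19) confines $\hat H_l(z_0)$ to an interval of length $O(\delta s/\kappa)$. The second, together with $|\nabla\hat H_l|\lesssim1$, confines $\nabla\hat H_l$ to a translate of a constant multiple of $sV_j^\circ$, where $V_j^\circ$ is the polar body.

By John's ellipsoid theorem, $\operatorname{vol}(sV_j^\circ)\lesssim s^n/\operatorname{vol}V_j$. Also $sV_j^\circ$ contains $(s/2\rho)\mathbb B$, so each of its hyperplane sections is the base of an inscribed cone of height at least $s/2\rho$. The slab of width $O(\delta/\rho)$ given by (17) thus cuts out a fraction $O(\delta/s)$ of the volume. So $\hat H_l$ lies in a set of measure

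$$O\!\left(\frac{\delta^2}{\kappa}\cdot\frac{s^n}{\operatorname{vol}V_j}\right).$$

In the flat case $s=\rho$, and the extra factor $s^n/\operatorname{vol}V_j$ is $\approx1$. In both cases, by Fubini's theorem, the perturbations in $Q$ satisfying (16)–(19) have measure

$$O\!\left(\frac{\delta^{n+1}\kappa}{\rho}\cdot\frac{s^n}{\operatorname{vol}V_j}\prod_{i\ne k}\frac{\delta^2}{\sigma_i\rho}\right).$$

Multiply by (15) and sum over $j$, using $\sum_j\operatorname{vol}M_j\lesssim1$. One label then contributes

$$O\Big(\kappa\,\delta^{2q+2}\rho^{-(q+2)}\prod_{i\ne k}\sigma_i^{-1}\Big).$$

There are $O(\delta^{-q-1})$ choices of $\lambda$. The sum of $\prod_{i\neq k}\sigma_i^{-1}$ over the choices of $\sigma$ is $O((\delta/\kappa)\delta^{-q}\log^q(1/\delta))$, since in the turning case $\sigma_l$ has mesh $c_1\kappa$. These sums give

$$O\big(\delta^2\rho^{-(q+2)}\log^q(1/\delta)\big).$$

There are $O(\log(1/\delta))$ choices for the rest of the label, and $q\le p-1$. This proves the theorem in model (I).

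*Step 6. A common denominator.* In model (II), $\tau(\cdot)$ is constant, so only the flat case occurs. Moreover $\psi$ depends on $\lambda$ only through $\sigma\cdot\lambda$. In Step 2 take $\lambda_i=\varphi_i(u)$ for $i\ne k$, and choose $\lambda_k$ within $\delta$ of $\varphi_k(u)$ so that $\sigma\cdot\lambda$ is a multiple of $\delta$. Record only $\sigma\cdot\lambda$ in the label in place of $\lambda$. There are then $O(\delta^{-q-1})$ labels with a given $S$.

In Step 3 use a single supergradient of the common denominator. Then $T_e(\hat G_i)=0$ for all $i$, and (17), (18) give

$$|T_e(\hat F_i)|\lesssim\delta\quad(i\ne k),\qquad\|N\|\lesssim\delta,\qquad|T_e(N)|\lesssim\delta^2.$$

This system is determined by the label, $j$ and $e$. Its solution set in $Q$ has measure $O((\delta/\rho)^q\delta^{n+2}/\rho)$. Each label has $O(\delta^{1-n}/\rho)$ pairs $(j,e)$, so the total is $O(\delta^2\rho^{-(q+2)})$. ■

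### 3 GENERIC DUALITY

In this section we deduce (1) and its consequences. All the results hold in both models.

For $t\ge1$, Theorem 1 shows that

$$\bigcup_{m\ge1}Z\big(2^{-m},\ t\,m^2\,4^{-m/(p+1)}\big)$$

has outer measure $O(t^{-(p+1)}\sum_m m^{-p-2})=O(t^{-(p+1)})$. Outside this union, a perturbation in $Q$ has the following property with $K\lesssim t$.

(R) For every $\varepsilon>0$ and every $r$, any two $\varepsilon$-solutions for $r$, one of them normalised, are at distance at most $K\omega(\varepsilon)$.

Indeed, for $\varepsilon\le\frac14$ choose $m$ with $4^{-m-1}<\varepsilon\le4^{-m}$. For larger $\varepsilon$ use the diameter of $X$.

Call a perturbation *regular* if (R) holds for some $K$. Letting $t\to\infty$ and exhausting $\Omega$ by compact sets, we see that almost every perturbation is regular.

**THEOREM 2 (ERROR BOUND).** *For every regular perturbation, and hence for almost every perturbation, there is a $K$ with the following property. If $x\in X$, $0<\varepsilon\le1$ and $\Gamma(x)\le\varepsilon$, then $x$ lies within $K\omega(\varepsilon)$ of a properly efficient solution with trade-off bound $K/\varepsilon$. In particular (1) holds. For each $t\ge1$, one may take $K\lesssim t$ on $Q$ outside a set of measure $O(t^{-(p+1)})$.*

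PROOF: By Lemma 1(c), $x$ is a normalised $O(\varepsilon)$-solution for some $r=O(1)$. Apply Lemma 1(a) with the weights $\gamma_i(\cdot,r)+\varepsilon$. The resulting point $x'$ is an $O(\varepsilon)$-solution for $r$. By Lemma 1(b) it is properly efficient with trade-off bound $O(1/\varepsilon)$. Now (R) bounds $|x-x'|$, after $K$ is enlarged by a constant factor.

For (1), let $\varepsilon\to0$ when $\Gamma(x)=0$, and use the diameter of $X$ when $\Gamma(x)>1$. ■

**COROLLARY 1 (DUALITY).** *For a regular perturbation, $\mathcal W=\overline{\mathcal E}=\overline{\mathcal P}$. In the differentiable case, let $x\in X$, let $(u,\tau,\mu,\lambda)$ be feasible for (FD), and let $0<\varepsilon\le1$. If $\varphi_i(x)\le\lambda_i+\varepsilon$ whenever $\tau_i>0$, then $\operatorname{dist}(x,\mathcal P)\le K\omega(\varepsilon)$. In particular, if $u\in X$, then $u$ is a limit of properly efficient solutions.*

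PROOF: The first assertion follows from (1), since $\mathcal W$ is closed.

The convex function $\sum_i\tau_i(F_i-\lambda_iG_i)+\mu^th$ is stationary and non-negative at $u$. So $\sum_i\tau_i(F_i-\lambda_iG_i)\ge0$ on $X$. Each $z\in X$ therefore has an index $i$ with $\tau_i>0$ and $\varphi_i(z)\ge\lambda_i$. Hence $\Gamma(x)\le\varepsilon$, and Theorem 2 applies. ■

**Remark 1.** Corollary 1 is a generic counterpart of [6, Corollary 2]. It needs neither positive multipliers nor strict convexity. Example 1 shows that its conclusion cannot be strengthened to efficiency of $u$.

**COROLLARY 2 (STABILITY).** *For a regular perturbation there are $K',\varepsilon_0>0$ with the following property. Let $\tilde F_i$ and $-\tilde G_i$ be continuous and convex on $X$, with $|\tilde F_i-F_i|\le\varepsilon$ and $|\tilde G_i-G_i|\le\varepsilon$ there, where $0<\varepsilon\le\varepsilon_0$. Then the efficient sets of the two programs are at Hausdorff distance at most $K'\omega(\varepsilon)$.*

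PROOF: An efficient solution of the new program has gap $O(\varepsilon)$ in (FP), so Theorem 2 applies to it.

Conversely, let $x\in\mathcal E$ and take $r$ from Lemma 1(c). Parts (a) and (b) of that lemma apply to the new program. With the weights $\gamma_i(\cdot,r)+\varepsilon$ they give one of its efficient solutions. This point is an $O(\varepsilon)$-solution for $r$ in (FP), and (R) bounds its distance from $x$. ■

Let $\mathcal D$ be the set of *primal–dual solutions*, that is, of pairs $(x,\tau)\in X\times\Delta$ such that $x$ minimises $\sum_i\tau_i(F_i-\varphi_i(x)G_i)$ on $X$. Its projection to $X$ is $\mathcal W$. In the differentiable case with Slater's condition, these are exactly the pairs that extend to a feasible solution of (FD) with $u=x$.

**THEOREM 3 (PRIMAL–DUAL SOLUTIONS).** *For a regular perturbation, the map sending $(x,\tau)$ to the point of $\Delta$ proportional to $(\tau_1/F_1(x),\dots,\tau_p/F_p(x))$ is a homeomorphism of $\mathcal D$ onto $\Delta$.*

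PROOF: The preimages of $w\in\Delta$ correspond to the points $x$ with $B_{\gamma(x)}(\cdot,x)\ge0$ on $X$, where $\gamma_i(x)=w_i\varphi_i(x)$. One exists by Lemma 1(a).

If $x,x'$ are two such points, adding their inequalities as in (6) gives

$$\sum_iw_iG_i(x)G_i(x')(\varphi_i(x')-\varphi_i(x))^2\le0.$$

So $\varphi_i(x)=\varphi_i(x')$ when $w_i>0$, and $\gamma(x)=\gamma(x')$. Rescale this vector to $\gamma\in\Delta$. Put $r_i=\varphi_i(x)-\gamma_i$ when $w_i>0$, and $r_i=\max_X\varphi_i$ otherwise. Then $x$ and $x'$ are normalised $0$-solutions for $r$, and (R) gives $x=x'$. The map is thus a continuous bijection on a compact set. ■

**Remark 2.** The description of a Pareto set as a curved simplex goes back to Smale [17]. It is proved in [11] for smooth strongly convex objectives under a rank condition. Theorem 3 recovers it for the primal–dual pairs with no smoothness or strictness assumption.

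### 4 SHARPNESS

In this section we show that the exponent in (1) and the closure in Corollary 1 are both necessary.

**THEOREM 4.** *For each $p\ge2$ and in either model, there are data $X,f_i,g_i$ and a non-empty open set $U\subset\Omega$ with the following property. For almost every perturbation in $U$ and every $\alpha>1/(p+1)$,*

$$\sup_{x\in X\setminus\mathcal W}\ \frac{\operatorname{dist}(x,\mathcal W)}{\Gamma(x)^\alpha}=\infty.$$

PROOF: We begin with model (I). Let $q=p-1$, $n=2q+1$ and $X=\frac1{2p}\mathbb B$. Put

$$g_i=1+x_{q+i},\quad f_i=\psi+g_i+x_i\quad(i\le q),\qquad g_p=1,\quad f_p=\psi+1-\sum_{i\le q}x_i.$$

The convex function $\psi$ will be the supremum of $\frac12|x|^2$ and countably many affine functions

$$\ell_{u,\rho}(x)=\tfrac12|x|^2+\tfrac12(\rho^2-|x-u|^2),$$

chosen so that the balls $u+\rho\mathbb B$ are disjoint. Then $\psi=\ell_{u,\rho}$ on each such ball. Write $F_i=\psi+L_i$, with $L_i$ affine.

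*Good centres.* Identify $\mathbb R^q$ with the span of the first $q$ coordinate vectors. For $v\in\mathbb R^q$ and $\sum_i\tau_i=1$, put

$$\lambda_i=\frac{(\ell_{u,\rho}+L_i)(u+v)}{G_i(u+v)},\qquad Y=u+\sum_i\tau_i(\nabla L_i-\lambda_i\nabla G_i).$$

The vector $Y$ vanishes when $u$, $v$, $\rho$ and the perturbation are zero and all $\tau_i=1/p$. Its linear part in $(u,v,\tau)$ at that point is

$$Y_i=u_i+\tau_i-\tau_p,\qquad Y_{q+i}=u_{q+i}-(u_i+v_i)/p\quad(i\le q),\qquad Y_n=u_n.$$

So the equations $Y_1=\dots=Y_{2q}=0$ determine $\tau>0$ and $v$ locally, as smooth functions of $u$, $\rho$ and the perturbation. With this substitution, $u\mapsto(u_1,\dots,u_q,v,Y_n)$ has invertible derivative. For small $\rho$, and for perturbations in a small neighbourhood $U$ of zero, it maps a fixed neighbourhood of $0$ in $\frac12X$ onto a set containing a fixed cube about $0$, with bounded Jacobian.

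Let $\rho_m=2^{-m^2}$ and $\eta_m=2^m\rho_m^p\le\rho_m$. Call a point $u$ of that neighbourhood *$m$-good* if, with $\rho=\rho_m$,

$$2^{-m}\le u_1\le\tfrac32\,2^{-m},\qquad|v|\le\rho_m/2,\qquad|Y_n|\le\eta_m.$$

For large $m$ these points have measure at least a constant times $2^{-m}\rho_m^q\eta_m=\rho_m^n$.

*Choice of the balls.* For each $m\ge3$, take the cubes of the grid $\rho_m\mathbb Z^n$ that meet $\{u\in X:2^{-m}\le u_1\le\frac32\,2^{-m}\}$. Divide them into $4^n$ classes according to their indices modulo $4$. Choose one class uniformly at random, and then a uniform point in each cube of that class, all choices being independent. Use these points as centres of balls of radius $\rho_m$. All the resulting balls are disjoint.

Fix a perturbation in $U$. For large $m$, some class contains at least a fraction $4^{-n}$ of the $m$-good points by volume. The probability of choosing an $m$-good centre is thus bounded below by a positive constant. By independence, this happens for infinitely many $m$ almost surely. By Fubini's theorem we can fix the balls so that it happens infinitely often for almost every perturbation in $U$.

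*Distance and gap.* For almost every perturbation and every chosen ball, the $2p=n+1$ affine functions $\ell_{u,\rho}+L_i$ and $G_i$ are linearly independent. Let $u$ be a chosen $m$-good centre with $m$ large, so that its ball lies in $X$.

If an interior point $z$ of the ball were weakly efficient, Lemma 1(c) would give $\gamma\in\Delta$ with $B_\gamma(\cdot,z)\ge0$. This function is affine on the ball and vanishes at $z$. It would therefore vanish on the ball, contradicting independence. Hence $x=u+v$ satisfies $\operatorname{dist}(x,\mathcal W)\ge\rho_m/2$.

On the other hand $\lambda=\varphi(x)$, and for $z\in X$,

$$\begin{aligned}\sum_i\tau_i(F_i-\lambda_iG_i)(z)&=\psi(z)-\ell_{u,\rho_m}(z)+Y_n(z_n-u_n)\\&\ge\tfrac12(|z-u|^2-\rho_m^2)_+-\eta_m|z-u|\ \ge\ -\eta_m\rho_m.\end{aligned}$$

Thus $\Gamma(x)=O(2^m\rho_m^{p+1})$. Letting $m\to\infty$ proves the assertion in model (I).

For model (II), take $g_i=1$ and omit $v$ and the coordinates $q+1,\dots,2q$, so that $n=p$. The $m$-good points again have measure at least a constant times $2^{-m}\eta_m=\rho_m^n$. The same argument applies, using the independence of the $n+1$ affine functions $\ell_{u,\rho}+L_i$ and $1$. ■

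Efficient sets of linear fractional programs need not be closed [12]. This can persist under perturbation.

**Example 1.** In model (I), let $p=3$, $X=[0,1]\times[-\frac12,\frac12]$ and

$$g_1=g_3=1,\qquad g_2=f_3=1+x_1,\qquad f_1=g_1+x_2,\qquad f_2=g_2-x_2.$$

After any small perturbation, $G_1,G_2,F_2$ are a basis of the affine functions on $\mathbb R^2$. Hence

$$F_1-\lambda_1G_1=-t(F_2-\lambda_2G_2)$$

for some $\lambda_1,\lambda_2,t$ near $1$. The zero set of this function in $X$ is a segment close to $\{x_2=0\}$, and all its points are weakly efficient. On this segment $\varphi_1$ and $\varphi_2$ are constant, while $\varphi_3$ is not. So $\mathcal W\ne\mathcal E$ on an open set of perturbations.

**Remark 3.** We have not determined the best logarithmic factor in (1). Nor do we know whether, when the denominators differ, it is enough to perturb the numerators.
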